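\documentclass[11pt,a4paper]{article}

\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage[margin=2.9cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{booktabs}
\usepackage{enumitem}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue,urlcolor=blue]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{problem}[theorem]{Problem}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\ER}{\exists\R}
\newcommand{\FER}{\forall\R}
\newcommand{\WF}{\textup{\textsc{WFault}}}
\newcommand{\WS}{\textup{\textsc{WSafe}}}
\newcommand{\ReLU}{\mathrm{ReLU}}
\newcommand{\id}{\mathrm{id}}
\newcommand{\ETR}{\textup{\textsc{Etr}}}
\newcommand{\ETRINV}{\textup{\textsc{Etr-Inv}}}
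\newcommand{\RETRINV}{\textup{\textsc{Range-Etr-Inv}}}

\title{Weight Faults in Neural Networks:\\
An Elementary Proof of $\ER$-Completeness}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Wurm showed that it is $\ER$-complete to decide whether a perturbation of
the stored weights of a neural network can produce an output in a given
region. This holds for identity and for $\ReLU$ activations, with
inverse-polynomial tolerances and with each stored weight used on at most
two edges. The matching safety problem for $\ReLU$ is $\FER$-complete. His
proof imports the hardness of a range-restricted inversion problem, which
depends on a bound from real algebraic geometry and on a long chain of
reductions.

We prove the whole theorem from the definition of $\ER$, using no other
hardness result and no algebraic geometry. The perturbation of a weight
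stores the \emph{reciprocal} of a variable, so that an arbitrarily large
variable fits into an arbitrarily small tolerance. The hard instances of
the fault problem have no hidden layer, and all their nominal weights are
$1$.
\end{abstract}

\section{Introduction}

Let $x\ge1$ be an input of a neural network, and let it travel along an edge
whose weight $\theta$ may deviate from $1$ by at most $\delta>0$. Require
the result to be $x+\delta$. This linear requirement forces
$\theta=1+\delta/x$, and that weight is within tolerance however large $x$
is. A second edge with the same weight now turns an input $z$ into
$z+\delta z/x$. Hence the two conditions
\[
  \theta x=x+\delta,\qquad \theta z=z+\delta y
\]
can be met exactly when $xy=z$.

This calculation is enough to prove the central theorem of Wurm's study of
security properties of neural networks \cite[Thm.~6.4]{Wurm}: verification
under parameter uncertainty is complete for the existential theory of the
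reals, even with identity activations and very small tolerances. The proof
in \cite{Wurm} represents each variable of a polynomial system by a weight.
As the weights lie in short intervals, the system must first be transformed
so that its variables do too. That transformation is the hard part of the
argument, and it enters through a citation. Here the variables are inputs
and only their reciprocals are stored in weights. No solution has to be
bounded, and the transformation is not needed at all.

\subsection{Contributions}

\begin{enumerate}[label=(C\arabic*),leftmargin=*]
\item A self-contained proof of every clause of \cite[Thm.~6.4]{Wurm}
(Theorem~\ref{thm:main}). It consists of a syntactic normal form
(Lemma~\ref{lem:nf}) and one use of the calculation above for each product
(Lemma~\ref{lem:gadget}). For the fault problem it gives a little more: one
layer of edges suffices, every nominal weight is $1$, and the tolerance can
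be any rational $\delta\in(0,1]$.

\item A short complement, not used in the proof: if no weight is shared, the
fault problem over a box is in NP (Proposition~\ref{prop:one}). This answers
the first open problem of \cite{Wurm}.
\end{enumerate}

\subsection{Related work}

The only earlier proof of the theorem that we know is the one in
\cite{Wurm}. It reduces from $\RETRINV$, the problem of solving equations
$x+y=z$ and $xy=1$ with each variable in a prescribed interval of
inverse-polynomial length. The hardness of that problem is due to
Abrahamsen, Miltzow and Seiferth \cite{AMS}; see also \cite{Toolbox}. Its
proof invokes the ball theorem, by which a solvable polynomial system has a
solution of at most doubly exponential magnitude. It then scales and shifts
the variables, simulates multiplication by squaring, and simulates squaring
by inversion, controlling the range of each auxiliary variable on the way.
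Table~\ref{tab:compare} compares the two routes.

We keep four ingredients of \cite{Wurm}: the membership argument, the use of
one edge to fix a shared parameter and another to multiply by it, the
passage to $\ReLU$ through positivity, and the sum of absolute values in the
safety problem. Lemma~\ref{lem:nf} is standard as well. Its first half is
the usual reduction to quadratic equations \cite{Matousek,SS}, and normal
forms with variables above $1$ go back to Shor \cite{Shor}. We prove it so
that the whole argument can be seen. What we add is the reciprocal encoding,
which connects this normal form directly to the network.

There are close relatives in interval analysis. Alefeld, Kreinovich and
Mayer \cite{AKM} showed that every semialgebraic set is a projection of the
solution set of an interval linear system with dependent coefficients.
Together with Huth \cite{AKMH}, they observed that a linear transformation
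makes the intervals as narrow as desired; our factor $\delta$ serves the same
purpose. For independent coefficients the solution set is piecewise linear,
by the criterion of Oettli and Prager \cite{OP}.
Proposition~\ref{prop:one} applies their criterion node by node, and is akin
to the mixed integer encoding of interval neural networks by Prabhakar and
Afzal \cite{PA}.

\section{Preliminaries}

An instance of $\ETR$ is a Boolean combination $\varphi$ of equations and
inequalities between terms built from variables, $0$, $1$, $+$, $-$ and
$\cdot$. The question is whether $\varphi$ is satisfiable over $\R$. The
class $\ER$ consists of the problems with a polynomial-time many-one
reduction to $\ETR$, and $\FER$ consists of their complements. An \emph{LP
specification} is a finite system of linear equations and inequalities with
rational coefficients, identified with its solution set. Strict inequalities
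are allowed. We write $\ReLU(t)=\max(t,0)$.

\subsection{A normal form}

\begin{definition}[Product system]
A \emph{product system} in variables $x_1,\dots,x_n$ is a list of linear
equations with rational coefficients and of \emph{products} $x_ix_j=x_k$. It
is \emph{solvable} if it has a solution in $[1,\infty)^n$.
\end{definition}

\begin{lemma}[Normal form]\label{lem:nf}
Solvability of product systems is $\ER$-hard.
\end{lemma}

\begin{proof}
\emph{Quadratic equations.} Let $\varphi$ be an instance of $\ETR$. After
pushing negations inwards and rewriting the atoms, we may assume that it is
built with $\wedge$ and $\vee$ from atoms $t\ge0$ and $t>0$. With a fresh
variable $s$ for each occurrence of an atom, put
\[
  f_{t\ge0}:=t-s^2,\qquad f_{t>0}:=ts^2-1,\qquad
  f_{\psi\wedge\chi}:=f_\psi^2+f_\chi^2,\qquad
  f_{\psi\vee\chi}:=f_\psi f_\chi .
\]
By induction, a subformula $\psi$ holds at a point if and only if $f_\psi$
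vanishes there for some values of its fresh variables. The recursion
describes an arithmetic circuit of linear size for $f_\varphi$. Give each
gate a variable and its defining equation, and require the output to be $0$.
These equations have degree at most $2$, and they have a real solution if
and only if $\varphi$ is satisfiable.

\emph{Variables at least $1$.} Every real number is a difference of two
numbers in $[1,\infty)$. Substitute such a difference of two new variables
for each variable, and expand. Then replace each monomial $x_ix_j$ by a new
variable $x_k$ and add the product $x_ix_j=x_k$. The old equations become
linear, and $x_k\ge1$ follows from $x_i,x_j\ge1$. All steps take polynomial
time.
\end{proof}

\subsection{A product from one uncertain weight}

\begin{lemma}[Reciprocal gadget]\label{lem:gadget}
Let $\delta>0$, $x\ge1$ and $y,z\in\R$. Then $xy=z$ if and only if some
$\theta\in[1-\delta,1+\delta]$ satisfies
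\[
  \theta x=x+\delta\qquad\text{and}\qquad\theta z=z+\delta y .
\]
\end{lemma}

\begin{proof}
The first equation has the unique solution $\theta=1+\delta/x$, which lies
in the interval because $x\ge1$. For this $\theta$ the second equation reads
$\delta z/x=\delta y$.
\end{proof}

\section{Parameter-space uncertainty}

We use the model of \cite[Sec.~6]{Wurm}, in which one stored parameter may
serve as the weight of several edges.

\begin{definition}[Architectures and boxes]
Let $F$ be a set of activation functions. A \emph{parameterised
$F$-architecture} is a layered graph with a map $\pi$ from its edges to a
set $\{1,\dots,P\}$ of \emph{parameters}, and with a rational bias $b_v$ and
an activation $\sigma_v\in F$ at every non-input node $v$. For
$\theta\in\R^P$, the network $N_\theta$ computes the node values
\begin{equation}\label{eq:node}
  y_v=\sigma_v(z_v),\qquad z_v=b_v+\sum_{u\to v}\theta_{\pi(uv)}\,y_u ,
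\end{equation}
and outputs those of the last layer. The \emph{sharing degree} is the
largest number of edges that carry the same parameter. A \emph{box} is a set
of parameter vectors given by $|\theta_p-\theta^0_p|\le\delta_p$ for all
$p$, with rational \emph{nominal values} $\theta^0_p$ and rational
\emph{budgets} $\delta_p\ge0$. We call an edge \emph{exact} if it has a
parameter of its own with budget $0$.
\end{definition}

\begin{problem}[$\WF(F)$, $\WS(F)$]\label{prob:main}
The input is a parameterised $F$-architecture with LP specifications $W$ for
its parameters, $A$ for its inputs and $B$ for its outputs. $\WF(F)$ asks
whether $N_\theta(x)\in B$ for some $\theta\in W$ and some $x\in A$.
$\WS(F)$ asks whether $N_\theta(x)\in B$ for all $\theta\in W$ and all
$x\in A$.
\end{problem}

\begin{theorem}[{Wurm \cite[Thm.~6.4]{Wurm}}]\label{thm:main}
Fix $c>0$. The problems $\WF(\{\id\})$ and $\WF(\{\ReLU\})$ are
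$\ER$-complete, and they remain so under all of the following restrictions
together:
\begin{enumerate}[label=(\alph*),leftmargin=*]
\item $W$ is a box;
\item the sharing degree is at most $2$;
\item no budget exceeds $P^{-c}$;
\item $B$ is given by linear equations.
\end{enumerate}
The problem $\WS(\{\ReLU\})$ is $\FER$-complete, and it remains so when
(a)--(c) hold and $B$ is one open half-space.
\end{theorem}

\begin{proof}
\emph{Membership.} Take the parameters and all $y_v,z_v$ as unknowns. Since
$y=\ReLU(z)$ means $(z\le0\wedge y=0)\vee(z\ge0\wedge y=z)$, the conditions
\eqref{eq:node}, $W$ and $A$ form an $\ETR$ formula of polynomial size.
Adding $B$ expresses $\WF$, and adding the negation of $B$ expresses the
complement of $\WS$.

\emph{Hardness of $\WF$.} Let $S$ be a product system in $x_1,\dots,x_n$,
and let $\delta\in(0,1]$ be rational. The network has inputs
$x_1,\dots,x_n$, with $A:=[1,\infty)^n$, and no hidden layer. Each output
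node has bias $0$ and one incoming edge.
\begin{itemize}[leftmargin=*]
\item \emph{Variables.} For each $i$, an exact edge of weight $1$ gives an
output $y_i=x_i$. Put the linear equations of $S$, written in the $y_i$,
into $B$.
\item \emph{Products.} For each product $q$ of $S$, say $x_ix_j=x_k$, take a
new parameter $\theta_q\in[1-\delta,1+\delta]$. Two edges carrying it give
outputs $g_q=\theta_qx_i$ and $h_q=\theta_qx_k$. Put into $B$ the equations
\[
  g_q=y_i+\delta,\qquad h_q=y_k+\delta y_j .
\]
\end{itemize}
All inputs and weights are non-negative, so these are the output values
whether the activation is $\id$ or $\ReLU$. Fix $x\in A$. By
Lemma~\ref{lem:gadget}, the two equations for $q$ hold for some admissible
$\theta_q$ if and only if $x$ satisfies $q$. Different products have
different parameters. Hence $N_\theta(x)\in B$ for some $\theta\in W$ if and
only if $x$ solves $S$. Lemma~\ref{lem:nf} gives $\ER$-hardness under (a),
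(b) and (d).

\emph{Hardness of $\WS$.} Write the equations of $B$ as
$\ell_1=\dots=\ell_r=0$, with each $\ell_s$ affine in the outputs above.
Using exact edges, extend the $\ReLU$ network by a layer with the nodes
$\ReLU(\ell_s)$ and $\ReLU(-\ell_s)$, followed by one output node that adds
them up. Its value is $e=\sum_s|\ell_s|$. Thus $e>0$ holds for all
$\theta\in W$ and $x\in A$ if and only if $S$ is not solvable. This gives
$\FER$-hardness under (a) and (b), with the open half-space $\{e>0\}$ as
output specification.

\emph{Budgets.} In both constructions every budget is $0$ or $\delta$, and
the number $P$ of parameters does not depend on $\delta$. Choosing
$\delta:=P^{-\lceil c\rceil}$ gives (c), and both reductions run in
polynomial time.
\end{proof}

\begin{remark}[Smaller tolerances]
The choice of $\delta$ affects the running time only through its bit length,
so $\delta=2^{-P}$ works equally well. Every uncertain parameter has nominal
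value $1$, so $\delta$ also bounds the relative error.
\end{remark}

\begin{remark}[The input region]
Our set $A$ is unbounded, as Problem~\ref{prob:main} and the theorem allow.
The instances built in \cite{Wurm} have a further feature that is not part
of the statement there: their only input is fixed to $1$. The gadget gives
this variant too, at the price of one citation. By \cite{AAM}, it is
$\ER$-hard to decide whether equations of the forms $\xi_i=1$,
$\xi_i+\xi_j=\xi_k$ and $\xi_i\xi_j=1$ have a solution with all variables in
$[\frac12,2]$. Setting $x_i:=2\xi_i$ and adding a variable $x_0$ with the
equation $x_0=4$ gives a product system to be solved over $[1,4]$. From the
fixed input, produce a node of value $M:=3/(2\delta)$ by an exact edge.
Replace each input $x_i$ of our network by a node computing
$\eta_iM+(\frac52-M)$, where $\eta_i\in[1-\delta,1+\delta]$ is a new
parameter. These nodes range independently over exactly $[1,4]$, and the
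rest of the proof is unchanged. This variant depends on the ball theorem
through \cite{AAM}, but it still avoids $\RETRINV$.
\end{remark}

\subsection{Why the second edge matters}

The gadget uses its parameter twice. Unless $\ER=\mathrm{NP}$, no reduction
with a box can do without such sharing.

\begin{proposition}\label{prop:one}
For boxes and sharing degree $1$, $\WF(\{\id,\ReLU\})$ is in $\mathrm{NP}$.
\end{proposition}

\begin{proof}
Index the parameters by edges. Fix the values $y_u$ of the predecessors of a
node $v$. As the weights into $v$ vary independently, $z_v$ takes exactly
the values with
\[
  \Bigl|z_v-b_v-\sum_{u\to v}\theta^0_{uv}\,y_u\Bigr|
  \ \le\ \sum_{u\to v}\delta_{uv}\,|y_u| ,
\]
because centres and radii add in a sum of intervals. Different nodes have
disjoint sets of incoming parameters. So the instance is positive if and
only if these inequalities, the equations $y_v=\sigma_v(z_v)$, and the
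specifications $A$ and $B$ have a common solution. Guess the sign of each
input and of each $z_v$. What remains is a linear feasibility problem, which
can be decided in polynomial time.
\end{proof}

\paragraph{Practical reading.} Depth plays no part in the hardness of the
fault problem. An exact verifier meets it in a single linear layer, as soon
as two edges are subject to the same error. Allowing the errors on different
edges to vary independently enlarges the set of possible faults, so it is
sound for proving that no fault reaches $B$, and by
Proposition~\ref{prop:one} it brings the problem into NP.

\section{Summary and open problems}

\begin{table}[h]
\centering
\begin{tabular}{lll}
\toprule
step & \cite{Wurm} with \cite{AMS,Toolbox} & this note\\
\midrule
remove connectives, name subterms & needed & Lemma~\ref{lem:nf}\\
bound the magnitude of a solution & ball theorem & not needed\\
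scale variables into short intervals & needed & not needed\\
make variables positive & shift, controlling ranges & take differences\\
simulate products by squares & needed & not needed\\
simulate squares by inversions & needed & not needed\\
encode one non-linear constraint & one shared weight & one shared weight\\
\bottomrule
\end{tabular}
\caption{The two routes from $\ETR$ to $\WF$.}
\label{tab:compare}
\end{table}

Table~\ref{tab:compare} lists the steps that the reciprocal encoding
removes. Two questions of \cite{Wurm} about parameter faults are not
addressed here.

\begin{enumerate}[label=(\arabic*),leftmargin=*]
\item Does $\WS$ stay $\FER$-hard with identity activations? Both proofs
use $\ReLU$ to form absolute values.
\item How hard is $\WF$ when only one parameter is uncertain? Our reduction
uses one such parameter for each product.
\end{enumerate}

\begin{thebibliography}{99}

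\bibitem{AAM}
M.~Abrahamsen, A.~Adamaszek and T.~Miltzow.
The art gallery problem is $\ER$-complete.
\emph{J. ACM} 69(1), 2022. arXiv:1704.06969.

\bibitem{Toolbox}
M.~Abrahamsen and T.~Miltzow.
Dynamic toolbox for ETRINV. arXiv:1912.08674, 2019.

\bibitem{AMS}
M.~Abrahamsen, T.~Miltzow and N.~Seiferth.
Framework for $\ER$-completeness of two-dimensional packing problems.
In \emph{Proc. FOCS}, 2020. arXiv:2004.07558.

\bibitem{AKM}
G.~Alefeld, V.~Kreinovich and G.~Mayer.
The shape of the solution set for systems of interval linear equations with
dependent coefficients. \emph{Math. Nachr.} 192:23--36, 1998.

\bibitem{AKMH}
G.~Alefeld, V.~Kreinovich, G.~Mayer and M.~Huth.
A comment on the shape of the solution set for systems of interval linear
equations with dependent coefficients.
\emph{Reliable Computing} 7:275--277, 2001.

\bibitem{Matousek}
J.~Matou\v{s}ek.
Intersection graphs of segments and $\ER$. arXiv:1406.2636, 2014.

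\bibitem{OP}
W.~Oettli and W.~Prager.
Compatibility of approximate solution of linear equations with given error
bounds for coefficients and right-hand sides.
\emph{Numer. Math.} 6:405--409, 1964.

\bibitem{PA}
P.~Prabhakar and Z.~R.~Afzal.
Abstraction based output range analysis for neural networks.
In \emph{Proc. NeurIPS}, 2019.

\bibitem{SS}
M.~Schaefer and D.~\v{S}tefankovi\v{c}.
Fixed points, Nash equilibria, and the existential theory of the reals.
\emph{Theory Comput. Syst.} 60:172--193, 2017.

\bibitem{Shor}
P.~W.~Shor.
Stretchability of pseudolines is NP-hard.
In \emph{Applied Geometry and Discrete Mathematics}, DIMACS Series 4,
pages 531--554. AMS, 1991.

\bibitem{Wurm}
A.~Wurm.
Security properties of neural networks as decision problems.
arXiv:2609.39768, 2026.

\end{thebibliography}

\end{document}
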